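\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\NN{\mathcal{N}}
\newcommand\R{\mathbb{R}}
\newcommand\D{\mathbb{D}}
\newcommand\ReLU{\operatorname{ReLU}}
\renewcommand\P{\mathrm{P}}
\newcommand\NP{\mathrm{NP}}
\newcommand\coNP{\mathrm{coNP}}
\newcommand\PP{\mathrm{PP}}

\title{Distance Gadgets for Neural Networks:\\
A Short Proof of Hardness in the Narrow Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

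\begin{document}
\maketitle

\begin{abstract}
We consider the problem of deciding whether a ReLU network of constant
width has a zero in $[0,1]$. Bournez, Cohen, Cohen and Wurm proved it
$\NP$-complete at width~$4$. We give a short proof, which works already
at width~$3$.

The proof has one gadget: nested absolute values compute, at width~$2$,
the distance to the set of signed sums of a superincreasing sequence. An
instance of \textsc{Partition} gives two such sets, which meet exactly
when the instance is solvable. The network adds the two distances.

We also show that width~$3$ is optimal unless $\P=\NP$, and that
width~$2$ suffices when inputs are restricted to the discrete encoding
set of the earlier work.

\medskip
\noindent\textbf{Keywords:} Neural network verification, Narrow
networks, Complexity theory
\end{abstract}

\section{Introduction}

To verify a neural network is to decide whether some admissible input
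leads to a given kind of output. Perhaps the most restricted form of
this question has one real input and one real output: given a $\ReLU$
network $\NN$, is $\NN(x)=0$ for some $x\in[0,1]$? Its universal
companion asks whether $\NN(x)\ge\frac12$ throughout $[0,1]$. This paper
gives an elementary reason why both questions stay hard when the number
of neurons per layer is a small constant.

\paragraph*{Width as a complexity parameter.}
With unbounded width, verification is
$\NP$-complete~\cite{Katz17,SL22}. Bournez, Cohen, Cohen and
Wurm~\cite{BCCW26} proved that the two questions above are
$\NP$-complete and $\coNP$-complete at width~$4$. Building
on~\cite{BCW25}, they store a truth assignment in the base-$4$ digits of
$x$ and evaluate a formula with gadgets that read, shift, test and count
digits. This gives hardness at width~$3$ on the set of valid encodings.
To cover the rest of $[0,1]$, they add a fractal membership test and a
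truncation filter, and control the spurious zeros of the test by
Lipschitz estimates. They leave open widths $2$ and $3$ on $[0,1]$, and
width $2$ on the encoding set.

Bournez, Cohen and Wurm~\cite{BCW26} gave a second proof at width~$4$,
for inputs in $[0,1]^4$, by simulating a Turing machine while a spare
register detects invalid digits. Earlier, Bazille, Bournez, Gomaa and
Pouly~\cite{BBGP16} reduced \textsc{Subset-Sum} to bounded-time
reachability for continuous piecewise-affine maps in dimension two. All
three constructions run a computation on the digits of the input, and
must then account for the inputs that encode nothing.

\paragraph*{Main contribution.}
We give a simpler proof of the main theorem of~\cite{BCCW26}, with one
neuron fewer per layer: \emph{on $[0,1]$, the existential problem is
$\NP$-complete and the universal problem is $\coNP$-complete at every
width $k\ge3$} (Theorem~\ref{thm:main}). The whole proof consists of
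Section~\ref{sec:aux}, Section~\ref{sec:reduction} and
Section~\ref{sec:lift}. Its only external ingredient is the
$\NP$-hardness of \textsc{Partition}.

The remaining results are not needed for that proof. They recover the
companion statements of~\cite{BCCW26} and complete the classification of
the existential problem:
\begin{center}
\begin{tabular}{lccc}
inputs & width $1$ & width $2$ & width $\ge3$\\\hline
encoding set & in $\P$ \cite{BCCW26}
 & $\NP$-complete (Thm.~\ref{thm:discrete}) & $\NP$-complete \cite{BCCW26}\\
$[0,1]$ & in $\P$ \cite{BCCW26}
 & in $\P$ (Thm.~\ref{thm:two}) & $\NP$-complete (Thm.~\ref{thm:main})
\end{tabular}
\end{center}

\paragraph*{Technical highlights.}
After an affine change of variable, our network is
\[
  y\;\longmapsto\;\operatorname{dist}(y,S)+\operatorname{dist}(y,S')
\]
for two sets $S,S'$ of $2^n$ integers each. It has a zero if the sets
meet. Otherwise it is at least $1$ everywhere, by the triangle
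inequality. No digit is extracted, and inputs that encode nothing need
no separate treatment. Each distance takes two neurons per layer, and
computing one after the other takes a third.

The ingredients have precedents. Folding the input by absolute values is
familiar from work on the expressive power of
depth~\cite{MPCB14,Tel16}. Our distance formula is a continuous form of
the greedy algorithm for superincreasing knapsacks~\cite{MH78}.
Comparing a regular set of positions with a copy displaced by subset
sums is a device used for compressed words by Lohrey~\cite{Loh06} and by
Lifshits and Lohrey~\cite{LL06}. What we add is the observation that a
sum of two exact distances carries out this comparison on the whole real
line, at width~$3$.

\paragraph*{Organisation.}
Section~\ref{sec:def} sets up notation and Section~\ref{sec:aux} builds
the gadget. Section~\ref{sec:discrete} gives the reduction on the
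encoding set. Section~\ref{sec:real} proves the main theorem, then turns
to its variants and to width~$2$.

\section{Definitions}\label{sec:def}

\subsection{Neural network model}

We use the model of~\cite{BCCW26}. A \emph{network} of width $k$ and
depth $L$ is a map
\[
  \NN=A_{\mathrm{out}}\circ(\ReLU\circ A_L)\circ\cdots\circ
      (\ReLU\circ A_1)\circ A_{\mathrm{in}}.
\]
Here $A_{\mathrm{in}}\colon\R\to\R^k$, $A_\ell\colon\R^k\to\R^k$ and
$A_{\mathrm{out}}\colon\R^k\to\R$ are affine maps with rational
coefficients given in binary, and $\ReLU(z)=\max(z,0)$ acts on each
coordinate. Idle neurons can be added, so hardness at one width implies
hardness at all larger widths.

\begin{definition}
Given a network $\NN$, the problem \textsc{Verification} asks whether
$\NN(x)=0$ for some $x\in[0,1]$. The problem \textsc{Universal-Gap} asks
whether $\NN(x)\ge\frac12$ for all $x\in[0,1]$.
\end{definition}

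\subsection{Encodings and signed sums}

A sign vector $\sigma\in\{-1,1\}^n$ is encoded by
\[
  x(\sigma)=\sum_{i=1}^n(2+\sigma_i)\,4^{-i}\in[0,1].
\]
These $2^n$ distinct numbers, whose base-$4$ digits are $1$ and $3$,
form the \emph{encoding set} $\D_n$ of~\cite{BCCW26}. In the versions of
our problems \emph{on the encoding set}, the integer $n$ is given in
unary and $x$ ranges over $\D_n$.

For a sequence $c=(c_1,\dots,c_n)$ of non-negative integers, let
\[
  S(c)=\{\sigma\cdot c:\sigma\in\{-1,1\}^n\},
  \qquad
  \delta_c(y)=\min_{s\in S(c)}|y-s|.
\]
We call $c$ \emph{superincreasing} if $c_i\ge c_{i+1}+\dots+c_n$ for all
$i$. Thus the largest term comes first, and equality is allowed.

\section{Auxiliary results}\label{sec:aux}

\begin{lemma}[Distance gadget]\label{lem:fold}
If $c$ is superincreasing, then for every $y\in\R$,
\[
  \delta_c(y)=\Bigl|\cdots\bigl|\,\bigl|\,|y|-c_1\bigr|-c_2\bigr|\cdots-c_n\Bigr|.
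\]
Hence $\delta_c$ is computed by a network of width $2$ and depth $n+1$.
\end{lemma}

\begin{proof}
For $n=0$ we have $S(c)=\{0\}$ and $\delta_c(y)=|y|$. For $n\ge1$, let
$c'=(c_2,\dots,c_n)$ and $P=c_1+S(c')$. Then $S(c)=P\cup(-P)$, and
$P\subseteq[0,\infty)$ because $c$ is superincreasing. For $p\ge0$, the
distance from $y$ to $\{p,-p\}$ is $\bigl||y|-p\bigr|$. Therefore
$\delta_c(y)=\delta_{c'}(|y|-c_1)$, and the formula follows by
induction. Each absolute value takes one layer of two neurons, since
$|z|=\ReLU(z)+\ReLU(-z)$.
\end{proof}

The upper bounds come from the usual guess of an activation
pattern~\cite{SL22}.

\begin{lemma}[Membership]\label{lem:np}
Given a network $\NN$ and a rational $t$, deciding whether $\NN(x)=t$
for some $x\in[0,1]$ is in $\NP$. The same holds with $<$ or $>$ in
place of $=$.
\end{lemma}

\begin{proof}
Guess which neurons receive a positive argument. Replace $\ReLU$ by the
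identity at these neurons and by $0$ at the others. All arguments, and
the output, become affine functions of $x$, computable in polynomial
time by multiplying matrices. By induction on the layers, the guess is
right at $x$ exactly when these affine arguments have the guessed signs
($>0$ or $\le0$). Together with $0\le x\le1$ and the output condition,
this is a system of linear constraints in one unknown, which we solve by
intersecting intervals.
\end{proof}

\section{Results for inputs restricted to the encoding set}
\label{sec:discrete}

\begin{theorem}\label{thm:discrete}
On the encoding set, \textsc{Verification} is $\NP$-complete and
\textsc{Universal-Gap} is $\coNP$-complete at every width $k\ge2$.
\end{theorem}

\subsection{Reduction from \textsc{Partition}}\label{sec:reduction}

An instance of \textsc{Partition} is a sequence $a=(a_1,\dots,a_n)$ of
positive integers written in binary. It is \emph{solvable} if
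$\sigma\cdot a=0$ for some $\sigma\in\{-1,1\}^n$. Deciding solvability
is $\NP$-complete~\cite{Karp72}. Let $A=a_1+\dots+a_n$ and put
\begin{equation}\label{eq:data}
  c_i=4^{n-i}A,\qquad d_i=c_i+a_i,\qquad
  y(x)=4^nA\,x-2\sum_{i=1}^n c_i .
\end{equation}
Each $c_i$ exceeds $c_{i+1}+\dots+c_n$ by at least $A$, so both $c$ and
$d$ are superincreasing. The map $y$ sends $x(\sigma)$ to
$\sigma\cdot c$. These $2^n$ points are therefore distinct, and their
differences are multiples of $2A$.

\begin{claim}\label{claim:read}
For every $\sigma\in\{-1,1\}^n$, we have
$\delta_d(\sigma\cdot c)=|\sigma\cdot a|$.
\end{claim}

\begin{proof}
The point $\sigma\cdot d$ is at distance $|\sigma\cdot a|\le A$ from
$\sigma\cdot c$. No other point of $S(d)$ is closer, because for
$\tau\ne\sigma$,
\[
  |\tau\cdot d-\sigma\cdot c|
  \;\ge\;|\tau\cdot c-\sigma\cdot c|-|\tau\cdot a|
  \;\ge\;2A-A=A. \qedhere
\]
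\end{proof}

\subsection{Hardness on the encoding set}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
For membership, guess $\sigma$ and evaluate the network at $x(\sigma)$.
For hardness, take the network $x\mapsto\delta_d(y(x))$, which has width
$2$ by Lemma~\ref{lem:fold}. Its value at $x(\sigma)$ is the integer
$|\sigma\cdot a|$. So it has a zero in $\D_n$ if $a$ is solvable, and is
at least $1$ on $\D_n$ otherwise.
\end{proof}

\section{Results for arbitrary inputs in $[0,1]$}\label{sec:real}

\subsection{Lifting the hardness to $[0,1]$}\label{sec:lift}

To pass to the whole interval, we add the distance to $S(c)$.

\begin{theorem}[Main theorem]\label{thm:main}
On $[0,1]$, \textsc{Verification} is $\NP$-complete and
\textsc{Universal-Gap} is $\coNP$-complete at every width $k\ge3$.
Hardness holds even for non-negative networks whose minimum on $[0,1]$
is either $0$ or at least~$1$.
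\end{theorem}

\begin{proof}
Membership is Lemma~\ref{lem:np}. Given an instance $a$ of
\textsc{Partition}, take $c$, $d$ and $y$ from~\eqref{eq:data} and let
\[
  \NN_a(x)=\delta_c(y(x))+\delta_d(y(x)).
\]

\emph{Width.} During the first $n+1$ layers, two neurons compute
$\delta_c(y(x))$ by Lemma~\ref{lem:fold}, while a third holds $x$.
During the next $n+1$ layers, two neurons compute $\delta_d(y(x))$ from
the stored $x$, while the third holds $\delta_c(y(x))$. Both stored
values are non-negative, so $\ReLU$ leaves them unchanged. The output
map adds the two distances. All coefficients are integers of
$O(n+\log A)$ bits, and the network is built in polynomial time.

\emph{Correctness.} By Claim~\ref{claim:read},
$\NN_a(x(\sigma))=|\sigma\cdot a|$ for every $\sigma$. For an arbitrary
$x\in[0,1]$, let $\sigma\cdot c$ be a point of $S(c)$ nearest to $y(x)$.
The triangle inequality gives
\[
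  \NN_a(x)=|y(x)-\sigma\cdot c|+\delta_d(y(x))
  \;\ge\;\delta_d(\sigma\cdot c)=|\sigma\cdot a|.
\]
Hence
\[
  \min_{x\in[0,1]}\NN_a(x)=\min_{\sigma\in\{-1,1\}^n}|\sigma\cdot a|,
\]
which is $0$ if $a$ is solvable and at least $1$ otherwise.
\end{proof}

\paragraph*{Example.}
For $a=(1,1)$ we get $c=(8,2)$, $d=(9,3)$ and $y(x)=32x-20$. The sets
$S(c)=\{\pm6,\pm10\}$ and $S(d)=\{\pm6,\pm12\}$ meet in $\pm6$, so
$\NN_a$ vanishes at $\frac7{16}$ and $\frac{13}{16}$. For $a=(2,1)$ the
sets are $\{\pm9,\pm15\}$ and $\{\pm10,\pm18\}$, and the minimum of
$\NN_a$ is~$1$.

\begin{remark}[Large coefficients are not needed]
The proof works for any integer $A\ge\sum a_i$, so round $A$ up to a
power of two. Each distance is then computed by doublings, absolute
values and subtractions of positive integers. Keep the working value $z$
on two neurons, as $\ReLU(z)$ and $\ReLU(-z)$. To subtract
$\sum_{j<r}b_j2^j$ with $b_j\in\{0,1\}$, apply $z\gets(z-b_j)/2$ for
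$j=0,\dots,r-1$ and then double $r$ times. The depth stays polynomial,
so Theorem~\ref{thm:main} holds with all weights and biases in
$\{0,\pm\frac12,\pm1,\pm2\}$.
\end{remark}

\subsection{Variants and consequences}\label{sec:variants}

The reduction in~\cite[Section~5.3]{BCCW26} starts from a 3-CNF formula,
and its network vanishes at the encoding of every satisfying assignment.
Two distances achieve this too, with no other zeros. We use slack digits
as in the textbook reduction from \textsc{3-Sat} to
\textsc{Subset-Sum}. To match~\cite{BCCW26}, read $\sigma_i=-1$ as
``true''.

\begin{proposition}[Exact zero set]\label{prop:cnf}
From a CNF formula $\varphi$ in $n$ variables one can build in
polynomial time a width-$3$ network $\NN_\varphi\ge0$ whose zero set in
$[0,1]$ is $\{x(\sigma):\sigma\text{ satisfies }\varphi\}$. If $\varphi$
is unsatisfiable, then $\NN_\varphi\ge1$ on $[0,1]$. On $\D_n$, the same
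values can be computed at width~$2$.
\end{proposition}

\begin{proof}
Let $\varphi$ have $m\ge1$ clauses, and let $K\ge2$ be the least power
of two that bounds their lengths. Let $t_j(\sigma)$ be the number of
true literals in clause $j$, and put
\[
  h(\sigma)=\sum_{j=1}^m\bigl(K-t_j(\sigma)\bigr)(2K)^j .
\]
Let $e$ list the numbers $2^r(2K)^j$, for $1\le2^r<K$ and $1\le j\le m$,
in decreasing order, and let $E$ be their sum. They are distinct powers
of two, so $e$ is superincreasing. The subset sums of $e$ are the
numbers $\sum_{j=1}^m s_j(2K)^j$ with digits $0\le s_j<K$. By uniqueness
of base-$2K$ expansions, $\sigma$ satisfies $\varphi$ exactly when
$h(\sigma)$ is such a sum, that is, when $2h(\sigma)-E\in S(e)$. A
literal has truth value $(1\pm\sigma_i)/2$, so we can write
$2h(\sigma)-E=\sigma\cdot a-b$ with integers $a_1,\dots,a_n,b$. As
$S(e)$ is symmetric,
\begin{equation}\label{eq:sat}
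  \sigma\text{ satisfies }\varphi
  \iff \sigma\cdot a+\rho\cdot e-b=0\text{ for some sign vector }\rho .
\end{equation}

Define $c$ and $y$ by~\eqref{eq:data}, now with $A=|b|+E+\sum|a_i|$. Let
$d$ be the sequence $c+a$ followed by $e$. It is superincreasing by the
choice of $A$, so
\[
  \NN_\varphi(x)=\delta_c(y(x))+\delta_d(y(x)+b)
\]
has width $3$, as before. It vanishes exactly at the points $x(\tau)$
for which
\[
  (\tau-\sigma)\cdot c=\sigma\cdot a+\rho\cdot e-b
  \qquad\text{for some }\sigma,\rho.
\]
The right side is at most $A$ in absolute value, which forces
$\sigma=\tau$. By~\eqref{eq:sat}, the condition therefore says that
$\tau$ satisfies $\varphi$. If no $\tau$ does, then $S(c)$ and $S(d)-b$
are disjoint sets of integers, and $\NN_\varphi\ge1$ by the triangle
inequality. Finally, the first summand vanishes on $\D_n$ and can be
dropped there.
\end{proof}

\begin{corollary}\label{cor:variants}
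The following hold at width $3$ on $[0,1]$, and at width $2$ on the
encoding set.
\begin{enumerate}
\item Given $\NN$ and an integer $M\ge1$, it is $\NP$-hard to
distinguish $\min\NN=0$ from $\min\NN\ge M$.
\item For each rational $t\in(0,1)$, deciding whether $\sup|\NN|\le t$
is $\coNP$-complete.
\item Counting the zeros of $\NN$ is $\#\P$-complete. Deciding whether
there are more than $2^{n-1}$ of them, for a given unary $n$, is
$\PP$-complete. On $[0,1]$, both statements are under the promise that
there are finitely many zeros.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), use $M\cdot\NN_\varphi$. For (2), use $\ReLU(1-\NN_\varphi)$,
whose supremum is $1$ if $\varphi$ is satisfiable and $0$ otherwise.
Membership follows from Lemma~\ref{lem:np} on $[0,1]$, and by guessing
$\sigma$ on $\D_n$.

For (3), counting the satisfying assignments of a CNF formula is
$\#\P$-complete, and deciding whether they form a strict majority is
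$\PP$-complete; see~\cite[Sections~1 and~2]{AW21}.\footnote{Long clauses
matter here. The majority problem for 3-CNF formulas, from
which~\cite{BCCW26} reduces, is in $\P$~\cite[Theorem~1.4]{AW21}.}
Proposition~\ref{prop:cnf} preserves the count, which gives hardness.
For membership, it suffices to give each zero exactly one witness that
can be checked in polynomial time. On $\D_n$, use $\sigma$. On $[0,1]$,
use the activation pattern from Lemma~\ref{lem:np}: the zeros with a
given pattern form an interval, so under the promise there is at most
one.
\end{proof}

\subsection{Below the threshold: width $2$}

A layer of width $2$ fixes the positive quadrant and moves all other
points to its boundary. Park, Yun, Lee and Shin~\cite{PYLS21} used this
fact to prove lower bounds for approximation. Here it yields an
algorithm.

\begin{theorem}\label{thm:two}
Given a network $\NN$ of width $2$, the interval $\NN([0,1])$ can be
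computed in polynomial time. In particular, \textsc{Verification} and
\textsc{Universal-Gap} on $[0,1]$ are in $\P$ at width~$2$.
\end{theorem}

\begin{proof}
Let $\Gamma_0=A_{\mathrm{in}}([0,1])$ and
$\Gamma_\ell=\ReLU(A_\ell(\Gamma_{\ell-1}))$. These are connected
subsets of the plane. Call a line or a single point a \emph{flat}. Let
$\mathcal F_0=\{A_{\mathrm{in}}(\R)\}$, and let $\mathcal F_\ell$
consist of the two coordinate axes and the flats $A_\ell(F)$ with
$F\in\mathcal F_{\ell-1}$. Since $\ReLU$ either fixes a point or sends
it to an axis, the at most $2\ell+1$ flats of $\mathcal F_\ell$ cover
$\Gamma_\ell$.

\emph{Algorithm.} For each $F\in\mathcal F_\ell$ we store the connected
components of $\Gamma_\ell\cap F$. Inductively, these are finitely many
closed segments, possibly reduced to points. To pass from $\ell-1$ to
$\ell$, apply $A_\ell$ to the stored segments, cut them where they cross
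an axis, and apply $\ReLU$, which is linear on each piece. This
expresses $\Gamma_\ell$ as a union of segments, each lying in a flat of
$\mathcal F_\ell$. Intersect them with each $F\in\mathcal F_\ell$, and
merge the intersections that meet. At the end,
$\NN([0,1])=A_{\mathrm{out}}(\Gamma_L)$ is the interval between the
least and greatest values of $A_{\mathrm{out}}$ at the stored endpoints.

\emph{Number of segments.} A component of $\Gamma_\ell\cap F$ that meets
no other flat of $\mathcal F_\ell$ is both open and closed in
$\Gamma_\ell$, so it is all of $\Gamma_\ell$. Two distinct flats share
at most one point. Hence each flat carries at most $\max(1,2\ell)$
components, and $O(L^2)$ segments are stored at each step.

\emph{Bit size.} Each flat is the image of $\R$ or of an axis under a
composition of the given affine maps, so it has a description of
polynomial size. An endpoint at step $\ell$ is either the image of an
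endpoint at step $\ell-1$, or equals $\ReLU(q)$, where $q$ is the common
point of two distinct flats of $\mathcal F_\ell$. Thus every endpoint is
obtained by evaluating part of the network at $0$, at $1$, or at such a
point $q$. It therefore has polynomial size.
\end{proof}

\section{Summary and open problems}

The distance to a set of superincreasing signed sums costs two neurons
per layer. One such distance makes verification hard on the encoding
set, and the sum of two makes it hard on $[0,1]$ at width~$3$. This
reproves and sharpens the main theorem of~\cite{BCCW26}.

The three problems listed at the end of that paper are answered as well.
The lifting to $[0,1]$ is possible at width~$3$
(Theorem~\ref{thm:main}). It extends to counting and majority
(Corollary~\ref{cor:variants}). The conjectured hardness at width~$2$
holds on the encoding set and, unless $\P=\NP$, fails on $[0,1]$
(Theorems~\ref{thm:discrete} and~\ref{thm:two}).

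Our networks use different biases in different layers. We do not know
whether a similar argument can lower the width in the results
of~\cite{BCW26} on one network iterated for exponential or unbounded
time.

\begin{thebibliography}{99}

\bibitem{AW21}
S.~Akmal and R.~Williams.
MAJORITY-3SAT (and related problems) in polynomial time.
In \emph{FOCS}, 2021. arXiv:2107.02748.

\bibitem{BBGP16}
H.~Bazille, O.~Bournez, W.~Gomaa and A.~Pouly.
On the complexity of bounded time and precision reachability for
piecewise affine systems. arXiv:1601.05353, 2016.

\bibitem{BCCW26}
O.~Bournez, J.~Cohen, L.~Cohen and A.~Wurm.
Fractal gadgets for neural networks: the complexity of the narrow
regime. arXiv:2610.06092, 2026.

\bibitem{BCW25}
O.~Bournez, J.~Cohen and A.~Wurm.
A universal uniform approximation theorem for neural networks.
In \emph{MFCS}, LIPIcs 345, article 29, 2025.

\bibitem{BCW26}
O.~Bournez, J.~Cohen and A.~Wurm.
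Iterated narrow networks: Turing completeness at width 4 on convex input
spaces and the complexity of verification. arXiv:2611.02840, 2026.

\bibitem{Karp72}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum,
1972.

\bibitem{Katz17}
G.~Katz, C.~Barrett, D.~L. Dill, K.~Julian and M.~J. Kochenderfer.
Reluplex: an efficient SMT solver for verifying deep neural networks.
In \emph{CAV}, 2017.

\bibitem{LL06}
Y.~Lifshits and M.~Lohrey.
Querying and embedding compressed texts.
In \emph{MFCS}, 2006.

\bibitem{Loh06}
M.~Lohrey.
Word problems and membership problems on compressed words.
\emph{SIAM Journal on Computing}, 35(5):1210--1240, 2006.

\bibitem{MH78}
R.~C. Merkle and M.~E. Hellman.
Hiding information and signatures in trapdoor knapsacks.
\emph{IEEE Transactions on Information Theory}, 24(5):525--530, 1978.

\bibitem{MPCB14}
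G.~Mont\'ufar, R.~Pascanu, K.~Cho and Y.~Bengio.
On the number of linear regions of deep neural networks.
In \emph{NIPS}, 2014.

\bibitem{PYLS21}
S.~Park, C.~Yun, J.~Lee and J.~Shin.
Minimum width for universal approximation.
In \emph{ICLR}, 2021.

\bibitem{SL22}
M.~S\"alzer and M.~Lange.
Reachability in simple neural networks.
\emph{Fundamenta Informaticae}, 189(3--4):241--259, 2022.

\bibitem{Tel16}
M.~Telgarsky.
Benefits of depth in neural networks.
In \emph{COLT}, 2016.

\end{thebibliography}
\end{document}
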